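# Sharp Convergence Rates for Generalized Wasserstein Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Wasserstein gradient descent (GWG) is a particle-based variational inference method that transports particles along learned smooth vector fields. Cheng, Zhang, Yu and Zhang state that, after $N$ steps in dimension $d$, its time-averaged law has $q$-score divergence $O((d/N)^{q/(q+1)})$ plus the estimation error. In this paper, we determine how far this guarantee can be improved. Some smoothness of the target is necessary, and under it we find the worst-case rate for every $q$. For $q=2$, the rate is $d^{2/3}N^{-5/6}$ when the potential has a bounded Lipschitz Hessian, and $d^{2/5}N^{-4/5}$ when the Hessian is only bounded. Both rates are sharp in $N$ and, up to logarithms, in $d$. For $q<2$ the exponent $q/(q+1)$ is optimal, and for $q>2$ no finite bound holds. The main lower bounds come from period-two orbits of the algorithm. The improved upper bound shows that every trajectory is, on average, nearly of period two.

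## 1 Introduction

Particle-based variational inference methods (ParVIs) approximate a posterior by moving particles in a direction that decreases the Kullback–Leibler (KL) divergence. Stein variational gradient descent [12] takes this direction from a kernel space, while functional gradient methods [8, 9] learn it with a neural network. Cheng et al. [3] extend the latter to the geometry of a general Young function and call the resulting method GWG. Their main guarantee uses only the smoothness and accuracy of the learned fields. In the Euclidean case it gives the rate $N^{-2/3}$, which is also the rate proved for averaged Langevin Monte Carlo (LMC) under Hessian smoothness and a growth condition [1].

Later work has clarified other aspects of this scheme. Xu and Li [15, 16] show that the exact forward Euler iteration can break down by losing regularity. Other convergence results use regularity conditions [14] or add Gaussian smoothing [17]. For general samplers, the optimal Fisher information rate in high dimension is $N^{-1+o(1)}$, by the lower bound of [5] and the proximal sampler of [6]. These results leave open how fast GWG is when its fields remain smooth. We know of no published improvement of its exponent and no matching lower bound.

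In this work, we settle this question for the constant-step algorithm of [3]. With $K_0$ bounding the initial KL divergence, the rates for large $N$ are as follows.

| Geometry and potential | Stated in [3] | Worst-case rate |
|---|---|---|
| $q=2$, bounded Lipschitz Hessian | $(dK_0/N)^{2/3}$ | $\tilde\Theta\big(d^{2/3}(K_0/N)^{5/6}\big)$ |
| $q=2$, bounded Hessian | $(dK_0/N)^{2/3}$ | $\tilde\Theta\big(d^{2/5}(K_0/N)^{4/5}\big)$ |
| $1<q<2$, fixed $d$ | $(K_0/N)^{q/(q+1)}$ | $\Theta\big((K_0/N)^{q/(q+1)}\big)$ |
| $q>2$, fixed $d$ | $(K_0/N)^{q/(q+1)}$ | $+\infty$ |

Here $\tilde\Theta$ hides only powers of $\log d$. The exponent is discontinuous at $q=2$, which is the only $\ell_q$ geometry where it can be improved.

Our constructions are related to the edge of stability in finite-dimensional gradient descent. Period-two orbits, their midpoint coordinates and the second-order shift of their centers are studied in [2, 11], and time averages of the oscillations in [7]. In Wasserstein space the entropy has unbounded curvature, so such orbits occur at every step size.

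## 2 Background

**Notations.** The target is $\pi\propto e^{-V}$ on $\mathbb R^d$, while $2\pi$ always denotes the number. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The exponents $p,q>1$ are Hölder conjugates. The relative score and the score divergence are
$$s_\mu=\nabla\log\frac\pi\mu,\qquad I_q(\mu)=\mathbb E_\mu\|s_\mu\|_q^q .$$
The functional $I_q$ is convex in $\mu$, and $I_2$ is the relative Fisher information.

### 2.1 Generalized Wasserstein Gradient Descent

Let $g$ be a Young function, so that $g$ is even and strictly convex with $g(0)=0$. Let $g^*$ be its Legendre transform. At the population level, GWG with step size $h$ is
$$X_t=X_{kh}+(t-kh)\,v_k(X_{kh}),\qquad t\in[kh,(k+1)h],\tag{1}$$
where $\mu_t$ is the law of $X_t$ and $v_k$ estimates $\nabla g^*(s_{\mu_{kh}})$. The estimation errors and the averaged law are
$$\varepsilon_k=\mathbb E_{\mu_{kh}}\|v_k-\nabla g^*(s_{\mu_{kh}})\|_p^p,\qquad \bar\varepsilon=\frac1N\sum_{k<N}\varepsilon_k,\qquad \bar\mu=\frac1{Nh}\int_0^{Nh}\mu_t\,dt .$$
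A *mixture* is any law $\int\mu_t\,w(dt)$, where $w$ is a probability measure on $[0,Nh]$.

### 2.2 The Existing Guarantee

Theorems D.9 and D.10 of [3] bound $I_q(\bar\mu)$ by a multiple of
$$\frac{K_0}{Nh}+(Mdh)^q+\bar\varepsilon,\tag{2}$$
where $M$ bounds the second derivatives of the $v_k$, and $h$ is restricted only through their Lipschitz constants. No assumption is placed on $V$. The following example shows that one is needed.

**Example 1.** Let $q=2$, $\pi=\mathcal N(0,h/2)$ and $\mu_0=\mathcal N(\sqrt h,h/2)$, so that $K_0=1$. The exact velocity at $\mathcal N(m,h/2)$ is the constant $-2m/h$, and each step replaces $m$ by $-m$. All derivatives of the fields and all errors vanish, so (2) tends to zero as $N\to\infty$. However, $\bar\mu$ is independent of $N$ and has variance $5h/6$, so $I_2(\bar\mu)$ is a positive constant.

The gap is in Lemma D.2 of [3], where the change of variables formula is used with both densities evaluated at the same point. We use none of the estimates of [3].

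## 3 Proposed Constructions

### 3.1 Period-Two Orbits

Example 1 needs a target with curvature $2/h$. Oscillations also occur for a flat target, and they can be described exactly.

**Proposition 1.** *Let $g(v)=|v|^p/p$, and let $\xi$ be a periodic solution of*
$$\xi''=-(1-\xi'^2)\,g'(2\xi/h),\qquad|\xi'|<1.\tag{3}$$
*For the uniform target on the corresponding circle, the exact GWG step exchanges the two unnormalized densities defined by $u_\mp(z\mp\xi(z))=1\pm\xi'(z)$.*

The proof is in Appendix A. Lemma C.2 transfers periodic examples to $\mathbb R^d$.

### 3.2 What Averaging Cancels

We explain the exponents informally for $q=2$. Smoothness of the fields allows an orbit with wavelength $h^{1/2}$ and density amplitude $h^{3/2}$. Each iterate then has Fisher information of order $h^2$, in agreement with (2).

Time averaging cancels the oscillation to first order. It leaves a second harmonic of amplitude $h^3$, whose Fisher information has order $h^5$. Balancing this against $1/(Nh)$ gives $N^{-5/6}$.

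Each particle also sweeps a segment of length $h^2$, so averaging erases features of $\pi$ at that scale. If $\nabla^2V$ is only $\gamma$-Hölder, this costs $h^{4+4\gamma}$. The two effects exchange dominance at $\gamma=1/4$.

## 4 Sharp Convergence Analysis without Isoperimetry

We consider the two classes of Young functions used in [3].

**Assumption 1.** $g^*=\frac1q\|\cdot\|_q^q$.

**Assumption 2.** $g^*$ is $\alpha$-strongly convex and $\beta$-smooth. In this case $p=q=2$.

We keep the smoothness of the fields from [3] and add smoothness of the target.

**Assumption 3.** Each $v_k$ is $C^2$, with $\|\nabla v_k\|\le1$ and $\|\partial_z\nabla v_k\|\le|z|$ for every direction $z$. Also $\varepsilon_k<\infty$.

**Assumption 4.** For a given $\gamma\in[0,1]$, the potential is $C^2$ with $\|\nabla^2V\|\le1$ and $\|\nabla^2V(x)-\nabla^2V(y)\|\le2|x-y|^\gamma$. The density $\mu_0$ is positive and $C^1$, with $I_q(\mu_0)<\infty$ and $D_{\rm KL}(\mu_0\|\pi)\le K_0$, where $K_0\ge1$.

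The case $\gamma=0$ requires only a bounded Hessian. Under Assumption 2, other smoothness constants reduce to these by rescaling space and time.

**Theorem 2.** *Under Assumptions 2–4, there are $c,C>0$, depending only on $\alpha$ and $\beta$, such that for all $N\ge1$ and $h\le c/d$,*
$$I_2(\bar\mu)\le C\Big(\frac{K_0}{Nh}+d^4h^5+(dh^2)^{2+2\gamma}+\bar\varepsilon\Big).$$

To state optimality, call $(\pi,\mu_0,v_0,\dots,v_{N-1})$ an *instance* if it satisfies Assumptions 1, 3 and 4. For a constant $\Lambda$, define
$$\mathcal R_N=\inf_{0<h\le1/2}\ \sup_{\text{instances}}\ \big\{I_q(\bar\mu)-\Lambda\bar\varepsilon\big\}.$$
This is the best possible first term in a guarantee of the form $I_q(\bar\mu)\le\mathcal R_N+\Lambda\bar\varepsilon$. The restriction on $h$ keeps the updates invertible. Put $\tilde d=d/\sqrt{\log d}$.

**Theorem 3.** *Let $d\ge2$, $\Lambda\ge\Lambda_0(q,d)$ and $N\ge N_0(q,d,\gamma,K_0,\Lambda)$.*

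*(i) If $q=2$ and $\gamma\ge1/4$, then*
$$c\,\big(\tilde d^{4/5}K_0/N\big)^{5/6}\le\mathcal R_N\le C\,\big(d^{4/5}K_0/N\big)^{5/6}.$$

*(ii) If $q=2$ and $\gamma<1/4$, then*
$$c\,\big(\tilde d^{1/2}K_0/N\big)^{\frac{4+4\gamma}{5+4\gamma}}\le\mathcal R_N\le C\,\big(d^{1/2}K_0/N\big)^{\frac{4+4\gamma}{5+4\gamma}}.$$

*(iii) If $1<q<2$, then $\mathcal R_N\asymp(K_0/N)^{q/(q+1)}$, with constants depending on $q,d,\Lambda$.*

*(iv) If $q>2$, then $\mathcal R_N=\infty$ for all $N$ and $\Lambda$, even among Gaussian targets.*

*In (i) and (ii), the constants $c$, $C$ and $\Lambda_0$ are absolute.*

Appendices B and C contain the proofs. Suppose that $\gamma=1$ and $\bar\varepsilon\lesssim\epsilon$. Theorem 2 then gives $I_2(\bar\mu)\lesssim\epsilon$ after $O(K_0(d^{4/5}\epsilon^{-6/5}+d\epsilon^{-1}))$ steps, compared with $O(K_0d\epsilon^{-3/2})$ in [3]. The algorithm and its output are unchanged, and a fixed preconditioner as in [9] is allowed.

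This gain comes from the oscillation of the discretization error. LMC on a standard Gaussian has a stationary bias of order $h^2$ in Fisher information, which averaging does not remove. On the other hand, Theorem 3 shows that constant-step GWG cannot reach the $1/N$ rate of the ideal proximal sampler [6].

## 5 Extensions: Other Outputs of the Algorithm

One could return the best iterate, or average with other weights. Neither choice improves the exponent.

**Theorem 4.** *Let $q=2$ and $d\ge2$. The constants $c,C$ below are absolute.*

*(a) For $h\le c/d$, every instance satisfies*
$$\frac1N\sum_{k<N}I_2(\mu_{kh})\le C\Big(\frac{K_0}{Nh}+d^2h^2+\bar\varepsilon\Big).$$
*For $h\le h_0(d,\Lambda)$ and every $N$, some instance has $\min_kI_2(\mu_{kh})-\Lambda\bar\varepsilon\ge c\tilde d^2h^2$.*

*(b) For every $h\le1/2$ and every $N$, there is an instance with an analytic log-concave target and $\varepsilon_k=0$ for all $k$, in which every mixture $\nu$ satisfies*
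$$I_2(\nu)\ge c\min\{1,(K_0/N)^{5/6}\}.$$

Thus the bias $d^2h^2$ in (2) is the correct one for individual iterates, up to a logarithm. The barrier $N^{-5/6}$ persists with exact velocities, even if the weights are chosen after seeing the trajectory.

## 6 Conclusion

We determined the worst-case rate of constant-step GWG in every $\ell_q$ geometry. For $q=2$, the exponent increases from $4/5$ to $5/6$ with the regularity of the target, and no averaging rule goes further. For $q<2$, the exponent of [3] is exact once the target is assumed smooth. For $q>2$, further assumptions are necessary.

## References

[1] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.

[2] L. Chen, J. Bruna. Beyond the edge of stability via two-step gradient updates. ICML, 2023.

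[3] Z. Cheng, S. Zhang, L. Yu, C. Zhang. Particle-based variational inference with generalized Wasserstein gradient flow. NeurIPS, 2023. arXiv:2310.16516.

[4] S. Chewi, M. A. Erdogdu, M. B. Li, R. Shen, M. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. COLT, 2022.

[5] S. Chewi, P. Gerber, H. Lee, C. Lu. Fisher information lower bounds for sampling. ALT, 2023.

[6] S. Chewi, A. Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859, 2026.

[7] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.

[8] L. L. di Langosco, V. Fortuin, H. Strathmann. Neural variational gradient descent. arXiv:2107.10731, 2021.

[9] H. Dong, X. Wang, Y. Lin, T. Zhang. Particle-based variational inference with preconditioned functional gradient flow. ICLR, 2023.

[10] M. Hutzenthaler, A. Jentzen, P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. Proc. R. Soc. A, 2011.

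[11] E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.

[12] Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. NeurIPS, 2016.

[13] R. Salem, A. Zygmund. Some properties of trigonometric series whose terms have random signs. Acta Math., 1954.

[14] V. C. Ta, T. M. H. Chu, M.-N. Tran. On the convergence of Wasserstein gradient descent for sampling. arXiv:2602.03413, 2026.

[15] Y. Xu, Q. Li. Forward-Euler time-discretization for Wasserstein gradient flows can be wrong. arXiv:2406.08209, 2024.

[16] Y. Xu, Q. Li. Forward Euler for Wasserstein gradient flows: breakdown and regularization. arXiv:2509.13260, 2025.

[17] S. Zhang, Z. Cheng, C. Zhang. Semi-implicit functional gradient flow for efficient sampling. arXiv:2410.17935, 2024.

## A Details of the Period-Two Orbits

*Proof of Proposition 1.* The density $u_\mp$ is the image of $(1-\xi'^2)\,dz$ under $z\mapsto z\mp\xi(z)$. Its relative score at $z\mp\xi(z)$ is
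$$-\frac1{1\mp\xi'}\frac{d}{dz}\log(1\pm\xi')=\mp\frac{\xi''}{1-\xi'^2}=g'(\pm2\xi/h).$$
The exact velocity is therefore $v^\pm(z\mp\xi)=\pm2\xi/h$, and one step sends $z\mp\xi$ to $z\pm\xi$. ∎

**Lemma A.1.** *Let $1<q\le2$ and $h\le1/2$, and let $\kappa>0$ be sufficiently small depending only on $q$. Put $a^2=\frac h2(\kappa h)^q$ and $\lambda=a/(\kappa h)$, and let*
$$y''=-(1-a^2y'^2)|y|^{p-2}y,\qquad y(0)=0,\quad y'(0)=1.$$
*Then $\xi(z)=a\lambda y(z/\lambda)$ is a periodic solution of (3). The two scores are $\pm\kappa h|y|^{p-2}y$, and the first two derivatives of $v^\pm$ are bounded by $1/2$. The period of $y$ lies in $[2,C_q]$. For $r\le1/2$, the set $\{|y|\le r\}$ occupies a fraction at most $3r$ of a period.*

*Proof.* We may assume $a\le1/4$. Differentiation verifies the first integral
$$1-a^2y'^2=(1-a^2)e^{2a^2|y|^p/p}.$$
This is a closed curve containing no equilibrium, so $y$ is periodic. On it, $|y'|\le1$ and $|y|^p\le p$. If $|y|\le1/2$, then $y'^2\ge1/2$. If $|y|\ge1/2$, then $|y''|\ge c_q>0$. These facts give the claims about the period.

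Substitution gives $2\xi/h=(\kappa h)^{q-1}y$ and $\xi''=\kappa hy''$, which imply (3) and the formula for the scores. Finally,
$$|(v^\pm)'|=\frac{2|\xi'|}{h(1\mp\xi')}\le2\sqrt{\kappa^qh^{q-1}},\qquad|(v^\pm)''|=\frac{2|\xi''|}{h(1\mp\xi')^3}\le5p\kappa .\qquad∎$$

## B Proof of the Upper Bounds

The main step is to show that consecutive scores along a particle nearly cancel. We apply the trapezoid rule to the KL divergence and use that its error changes sign when a step is reversed.

We use Stein's identity $\mathbb E_\mu[\operatorname{div}f+f\cdot\nabla\log\mu]=0$. By a cutoff argument, it holds for locally Lipschitz $f$ whenever $f$ and both terms are integrable.

### B.1 Main Lemmas

Put $\rho=(d+|\nabla V|^2)^{1/2}$, a 1-Lipschitz function. The first lemma is a weighted form of the bound on $\mathbb E_\mu|\nabla V|^2$ in [4].

**Lemma B.1.** *Let $\mu$ be a positive $C^1$ density. If $\psi>0$ is bounded and locally Lipschitz with $\rho|\nabla\psi|\le4\psi$, then*
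$$\mathbb E_\mu[\psi\rho^2]\le20\,\mathbb E_\mu\big[\psi\,(d+\rho|s_\mu|\mathbf 1_{\rho\le4|s_\mu|})\big].$$

*Proof.* Take a compactly supported 1-Lipschitz cutoff $0\le\zeta\le1$. Stein's identity for $\zeta^2\psi\nabla V$ gives
$$\mathbb E[\zeta^2\psi\rho^2]\le\mathbb E\big[\psi\,(2d+4+2\zeta\rho+\zeta^2\rho|s_\mu|)\big].$$
Use $2\zeta\rho\le\zeta^2\rho^2/4+4$ and $\rho|s_\mu|\le\rho^2/4+\rho|s_\mu|\mathbf 1_{\rho\le4|s_\mu|}$. Rearrange and let $\zeta\uparrow1$. ∎

For $q\le2$, the choice $\psi=\rho^{q-2}$ gives
$$\mathbb E_\mu\rho^q\le C(d+\mathbb E_\mu|s_\mu|^q).\tag{4}$$

Fix a step $k$, and omit this index when possible. For $\theta\in[0,1]$, write
$$X=X_{kh},\quad U=v_k(X),\quad A=h\nabla v_k(X),\quad J_\theta=I+\theta A,\quad X^\theta=X+\theta hU.$$
Let $\mu^\theta$ be the law of $X^\theta$, and put $S^\theta=s_{\mu^\theta}(X^\theta)$ and $\ell^\theta=\nabla\log\mu^\theta(X^\theta)$. Abbreviate $S=S^0$, $\ell=\ell^0$ and $\rho=\rho(X)$. Finally, let
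$$e=U-\nabla g^*(S),\qquad\omega(t)=\min(t,t^{1+\gamma}),\qquad r=\omega(h|U|)+h\|A\|(d+|\ell|).$$

**Lemma B.2.** *For $q\le2$ and $h\le1/2$, the following hold with absolute constants:*
$$|\ell^\theta|\le2|\ell|+4dh,\qquad|S^\theta-S|\lesssim h(d+|\ell|+|U|),\tag{5}$$
$$|S^\theta-(1-\theta)S-\theta S^1|\lesssim r,\tag{6}$$
$$\tfrac d{d\theta}D_{\rm KL}(\mu^\theta\|\pi)=\mathbb E\big[hU\cdot\nabla V(X^\theta)-\operatorname{tr}(J_\theta^{-1}A)\big]=-h\,\mathbb E[S^\theta\cdot U].\tag{7}$$

*Proof.* The map $X\mapsto X^\theta$ is a $C^2$ diffeomorphism, and $\mu^\theta(X^\theta)\det J_\theta=\mu^0(X)$. Hence
$$\ell^\theta=J_\theta^{-T}(\ell-\theta c_\theta),\qquad z\cdot c_\theta=\operatorname{tr}(J_\theta^{-1}\partial_zA).$$
Here $|c_\theta|\le2dh$, $|c_\theta-c_0|\le2dh\|A\|$ and $J_\theta^{-1}=I-\theta A+O(\|A\|^2)$. Also
$$\nabla V(X^\theta)=\nabla V(X)+\theta h\nabla^2V(X)U+O(\omega(h|U|)).$$
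Since $S^\theta=-\nabla V(X^\theta)-\ell^\theta$, these estimates prove (5). They also show that $S^\theta$ is affine in $\theta$ up to $O(r)$, which is (6).

By (4), (5) and induction on $k$, we have $\rho,S^\theta,\ell^\theta\in L^q$ and $U\in L^p$. Changing variables gives
$$D_{\rm KL}(\mu^\theta\|\pi)-D_{\rm KL}(\mu^0\|\pi)=\mathbb E[V(X^\theta)-V(X)-\log\det J_\theta].$$
Differentiation gives the first equality in (7). The second is Stein's identity under $\mu^\theta$ for the field $X^\theta\mapsto U$. ∎

From here through the proof of Theorem 2, Assumption 2 holds, $dh$ is sufficiently small, and constants depend only on $\alpha,\beta$. Define
$$\delta=S+S^1,\qquad Y=|\delta|+|e|,\qquad\mathcal Y=\mathbb EY^2,\qquad P=h(d+\rho).$$
The variable $Y$ vanishes on an exact orbit that returns each particle after two steps. We have $2S=\delta-(S^1-S)$, $|\ell|\le\rho+|S|$ and $|U|\le\beta|S|+|e|$. Inserting these in (5), absorbing the term $h|S|$ and using $P\le2\rho$ gives
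$$|S^\theta|+|U|\lesssim P+Y,\qquad|\ell^\theta|\lesssim\rho+Y,\qquad|S^1-S|\lesssim P+hY.\tag{8}$$
Set
$$b=\min(1,P),\qquad F=hb^2\rho,\qquad H=\|A\|_F+|\operatorname{tr}A|\le2dh,$$
$$R=\omega(h|U|)+HP+F+hY,\qquad\mathcal B=d^4h^5+(dh^2)^{2+2\gamma}.$$
By (8), $r+\|A\||U|\lesssim R$. Since $dh\le1/2$, we also have $P\mathbf 1_{P>1}\le2F$ and $P\le b+2F$.

**Lemma B.3.** *We have $\mathbb EP^2\lesssim d^2h^2+h^2\mathcal Y$ and $\mathbb ER^2\lesssim\mathcal B+dh\,\mathcal Y$.*

*Proof.* Apply Lemma B.1 with $\psi=b^j$ for $j=0,2,4$. Insert $|S|^2\lesssim d^2h^2+h^2\rho^2+Y^2$ and absorb the middle term. This gives
$$\mathbb E[b^j\rho^2]\lesssim d\,\mathbb Eb^j+\mathcal Y,\qquad \mathbb Eb^{j+2}\le\mathbb E[b^jP^2]\lesssim d^2h^2\,\mathbb Eb^j+h^2\mathcal Y.$$
Taking $j=0,2,4$ in turn proves the bound on $\mathbb EP^2$ and
$$\mathbb Eb^4\le\mathbb E[b^2P^2]\lesssim d^4h^4+h^2\mathcal Y,\qquad\mathbb EF^2\lesssim d^4h^5+h^2\mathcal Y.\tag{9}$$

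By (8), $\omega(h|U|)\lesssim(hb)^{1+\gamma}+F+hY$. Since $b\ge dh$,
$$\mathbb E(hb)^{2+2\gamma}\le h^{2+2\gamma}(dh)^{2\gamma-2}\,\mathbb Eb^4\lesssim(dh^2)^{2+2\gamma}+h^2\mathcal Y.$$

As $HP\lesssim Hb+F$, it remains to bound $\mathbb E[H^2b^2]$. Note that $|\Delta v|\le d$, $|\nabla\operatorname{div}v|\le d$ and $|\nabla b|\le b$. Stein's identity for $b^2(\nabla v)^Tv$ gives
$$\mathbb E[b^2\|A\|_F^2]\le h^2\mathbb E[b^2|U|(d+2+|\ell|)]\lesssim h\,\mathbb E[b^2(P+Y)^2]\lesssim d^4h^5+h\mathcal Y.$$
For the field $b^2(\operatorname{div}v)v$, it gives
$$\mathbb E[b^2(\operatorname{tr}A)^2]\le dh^2\,\mathbb E[b^2|U|]+\mathbb E\big[hb^2|\operatorname{tr}A|\,|U|(2+|\ell|)\big].$$
The first term was just bounded. By (8), $|U|(2+|\ell|)\lesssim P\rho+\rho Y+Y^2$. The second integrand is therefore at most a constant times
$$|\operatorname{tr}A|(PF+FY+hY^2)\lesssim b|\operatorname{tr}A|F+F^2+dhY^2.$$
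Young's inequality and (9) finish the proof. ∎

**Lemma B.4.** *The one-step average $\hat\mu=\int_0^1\mu^\theta d\theta$ satisfies $I_2(\hat\mu)\lesssim\mathcal Y+\mathcal B$.*

*Proof.* Let $\Theta$ be uniform on $[0,1]$ and independent of $X$, and put $Z=X^\Theta$. Then $s_{\hat\mu}(Z)=\mathbb E[S^\Theta\mid Z]$. Assumption 3 gives
$$|v(Z)-U|\le\min\{h|U|,\ \|A\||U|+h^2|U|^2\}\lesssim R.$$
In particular, $|U|/2\le|v(Z)|\le2|U|$. The map $\nabla g=(\nabla g^*)^{-1}$ is Lipschitz and vanishes at zero. Thus (6) yields
$$S^\Theta=(1-2\Theta)S+\Theta\delta+O(r)=(1-2\Theta)\nabla g(v(Z))+O(Y+R).$$
By Jensen's inequality and Lemma B.3, it suffices to prove
$$|v(Z)|\,\big|\mathbb E[1-2\Theta\mid Z]\big|\lesssim\mathbb E[Y+R\mid Z].\tag{10}$$
Choose a constant $C_1$ with $|U|\le C_1\max(P,Y)$.

(1) **Case** $|v(Z)|>2C_1$. Then $\max(P,Y)>1$, so $|v(Z)|\lesssim Y+P\mathbf 1_{P>1}\lesssim Y+F$. This gives (10).

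(2) **Case** $|v(Z)|\le2C_1$. Integration by parts gives
$$\int_0^1(1-2\theta)\mu^\theta(z)\,d\theta=-\int_0^1\theta(1-\theta)\,\partial_\theta\mu^\theta(z)\,d\theta .$$
Hence $|\mathbb E[1-2\Theta\mid Z]|\le\mathbb E[|D|\mid Z]$, where
$$D=(\partial_\theta\log\mu^\theta)(Z)\big|_{\theta=\Theta}=-\operatorname{tr}(J_\Theta^{-1}A)-hU\cdot\ell^\Theta.$$
The trace has modulus at most $|\operatorname{tr}A|+2\|A\|_F^2\lesssim H$. Since $|U|\lesssim1$ in this case,
$$|U||D|\lesssim HP+Y+h\rho|U|^2,\qquad|U|^2\lesssim\min(1,b^2+Y).$$
If $P\le1$, then $h\rho\le1$, so $h\rho|U|^2\lesssim F+Y$. If $P>1$, then $h\rho|U|^2\lesssim h\rho=F$. Thus $|U||D|\lesssim Y+R$, which gives (10). ∎

Define the error of the trapezoid rule by
$$\mathcal T_k=D_{\rm KL}(\mu_{(k+1)h}\|\pi)-D_{\rm KL}(\mu_{kh}\|\pi)+\tfrac h2\,\mathbb E[\delta_k\cdot U_k].$$

**Lemma B.5.** *We have $|\mathcal T_k|\lesssim h\,\mathbb E[|U_k|R_k]$ and, for $k\ge1$,*
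$$|\mathcal T_{k-1}+\mathcal T_k|\lesssim h\,\mathbb E[(Y_{k-1}+Y_k)(R_{k-1}+R_k)].$$

*Proof.* Put
$$\tau(x,y)=V(y)-V(x)-\tfrac12(\nabla V(x)+\nabla V(y))\cdot(y-x),$$
$$\varphi(J)=\tfrac12\operatorname{tr}(J-J^{-1})-\log\det J.$$
With $\mu=\mu_{kh}$, define $\Phi(\xi)=\mathbb E_\mu[\tau(x,x+\xi)+\varphi(I+\nabla\xi)]$. Let $\xi^+=hv_k$ and $\xi^-=(\mathrm{id}+hv_{k-1})^{-1}-\mathrm{id}$. By (7), $\mathcal T_k=\Phi(\xi^+)$. The identities $\tau(y,x)=-\tau(x,y)$ and $\varphi(J^{-1})=-\varphi(J)$ give
$$\mathcal T_{k-1}=-\Phi(\xi^-).$$

Every $\xi$ in the convex hull of $0,\xi^+,\xi^-$ has first and second derivatives of norm $O(h)$. We have
$$\nabla_y\tau(x,y)=\tfrac12\big(\nabla V(y)-\nabla V(x)-\nabla^2V(y)(y-x)\big)=O(\omega(|y-x|)),$$
$$d\varphi(J)[B]=\operatorname{tr}(QB),\qquad Q=\tfrac12(I-J^{-1})^2.$$
For $J=I+\nabla\xi$, both $\|Q\|$ and each $\|\partial_jQ\|$ are $O(h\|\nabla\xi\|)$. Stein's identity for $Q\eta$ therefore gives
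$$|d\Phi(\xi)[\eta]|\lesssim\mathbb E_\mu\big[|\eta|\,\big(\omega(|\xi|)+h\|\nabla\xi\|(d+|\nabla\log\mu|)\big)\big].$$
Integrating from $0$ to $\xi^+$ proves the first claim.

For the second, integrate from $\xi^-$ to $\xi^+$. At $X_{kh}$ we have $\xi^-=-hU_{k-1}$ and $\|\nabla\xi^-\|\le2\|A_{k-1}\|$. By (5), $d+|\ell_k|\lesssim d+|\ell_{k-1}|$. Hence
$$|\mathcal T_{k-1}+\mathcal T_k|\lesssim h\,\mathbb E[|U_{k-1}+U_k|(r_{k-1}+r_k)].$$
Since $\nabla g^*$ is odd, $|U_{k-1}+U_k|\le\beta|\delta_{k-1}|+|e_{k-1}|+|e_k|$. ∎

### B.2 Proof of Main Results

*Proof of Theorem 2.* Let $G_k=\mathbb Eg^*(S_k)$ and $\Sigma=\sum_{k<N}\mathcal Y_k$. Strong convexity between $S_k$ and $-S_{k+1}$, together with evenness of $g^*$, gives
$$\delta_k\cdot\nabla g^*(S_k)\ge g^*(S_k)-g^*(S_{k+1})+\tfrac\alpha2|\delta_k|^2.$$
Consequently,
$$\mathbb E[\delta_k\cdot U_k]\ge G_k-G_{k+1}+c\mathcal Y_k-C\varepsilon_k.\tag{11}$$

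We treat the last step separately to avoid the term $-G_N$. Write $\delta=2S+(S^1-S)$, and use $S\cdot\nabla g^*(S)\ge\max\{g^*(S),\alpha|S|^2\}$. Then
$$\delta\cdot\nabla g^*(S)\ge g^*(S)+\tfrac\alpha{16}|\delta|^2-C|S^1-S|^2.$$
By (8) and Lemma B.3,
$$\mathbb E[\delta_{N-1}\cdot U_{N-1}]\ge G_{N-1}+c\mathcal Y_{N-1}-C(\varepsilon_{N-1}+d^2h^2).$$
Add (11) for $k\le N-2$. The $G_k$ telescope to $G_0\ge0$. By the definition of $\mathcal T_k$ and nonnegativity of the KL divergence,
$$\Sigma\lesssim\frac{K_0}h+N\bar\varepsilon+d^2h^2+\frac1h\Big|\sum_{k<N}\mathcal T_k\Big|.$$

Now $2\sum_{k<N}\mathcal T_k=\mathcal T_0+\mathcal T_{N-1}+\sum_{k=1}^{N-1}(\mathcal T_{k-1}+\mathcal T_k)$. Lemmas B.3 and B.5, (8) and Cauchy–Schwarz give
$$\frac1h\Big|\sum_{k<N}\mathcal T_k\Big|\lesssim(\sqrt\Sigma+dh)\,(N\mathcal B+dh\,\Sigma)^{1/2}.$$
For small $dh$, Young's inequality absorbs $\Sigma$. Since $d^2h^2\le K_0/h$, we obtain
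$$\frac\Sigma N\lesssim\frac{K_0}{Nh}+\mathcal B+\bar\varepsilon.\tag{12}$$
Lemma B.4 and convexity of $I_2$ complete the proof. ∎

By (8) and Lemma B.3, $I_2(\mu_{kh})\lesssim d^2h^2+\mathcal Y_k$. As $\mathcal B\lesssim d^2h^2$, (12) also proves the upper bound in Theorem 4(a).

**Proposition B.6.** *For $1<q<2$ and $h\le c(q,d)$, every instance satisfies $I_q(\bar\mu)\le C(q,d)\,(K_0/(Nh)+h^q+\bar\varepsilon)$.*

*Proof.* Let $\mathcal I=I_q(\mu_{kh})$. Then $\mathbb E|U|^p\lesssim\mathcal I+\varepsilon_k$. By (4), (5) and $|U|^q\le1+|U|^p$,
$$\mathbb E|S^\theta-S|^q\lesssim h^q(1+\mathcal I+\varepsilon_k).$$
In particular, $I_q(\mu^\theta)\lesssim\mathcal I+h^q+\varepsilon_k$. Apply Young's inequality to
$$S^\theta\cdot U=\|S\|_q^q+S\cdot e+(S^\theta-S)\cdot U.$$
For small $h$, this gives $\mathbb E[S^\theta\cdot U]\ge\mathcal I/2-C(h^q+\varepsilon_k)$. Integrate (7), sum over $k$ and use convexity of $I_q$. ∎

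## C Proof of the Lower Bounds

### C.1 Main Lemmas

The first lemma handles small step sizes.

**Lemma C.1.** *For all $q,h,N$, there is an instance with a Gaussian target and zero errors in which every mixture satisfies $I_q(\nu)\ge2^{-q}\min\{1,K_0/(Nh)\}$.*

*Proof.* Define $\varsigma>0$ by $\varsigma^q=\min\{1,K_0/(Nh)\}$. Put $\sigma^2=2K_0/\varsigma^2$ and $m_0=2K_0/\varsigma$. Take $\pi=\mathcal N(0,\sigma^2I)$ and $\mu_0=\mathcal N(m_0e_1,\sigma^2I)$, whose KL divergence is $K_0$.

The exact fields are constant. The mean moves toward zero with speed at most $\varsigma^{q-1}$, so it travels at most $Nh\varsigma^{q-1}\le m_0/2$. For any mixture, $|\mathbb E_\nu(s_\nu)_1|=\mathbb E_\nu x_1/\sigma^2\ge\varsigma/2$. Jensen's inequality gives the claim. ∎

**Lemma C.2.** *On a flat torus, run (1) with target proportional to $e^{-W}$, a positive $C^1$ initial density $u$, and alternating fields $v^+,v^-$ such that $\mathrm{id}+hv^\pm$ are mutually inverse. Suppose that the fields satisfy Assumption 3, that $2W$ satisfies the bounds on $V$ in Assumption 4, and that the initial KL divergence is less than $1$. Then, for every $N$, there are instances on $\mathbb R^d$ whose errors, and whose values of $I_q$ at every mixture, converge to those on the torus.*

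*Proof.* Put $V_\Gamma=\sum_i\log\cosh(x_i/\Gamma)$. Take $V=W+V_\Gamma$, $\mu_0\propto ue^{-V_\Gamma}$ and the same periodic fields. If $T_t$ is the flow map and $u_t$ the periodic density at time $t$, then $\mu_t\propto u_te^{-V_\Gamma\circ T_t^{-1}}$.

As $\Gamma\to\infty$, all derivatives of $V_\Gamma$ tend uniformly to zero. Since $T_t^{-1}-\mathrm{id}$ is bounded in $C^1$, the function $V_\Gamma\circ T_t^{-1}-V_\Gamma$ and its gradient tend uniformly to zero. The probability measure proportional to $e^{-V_\Gamma}$, projected onto the torus, converges to the uniform law in total variation. Hence the stated quantities and the initial KL divergence converge. ∎

We next construct approximate orbits in higher dimensions for $q=2$. Let $\chi$ be a periodic trigonometric polynomial with $\Delta\chi=-\chi$, and let $\langle\cdot\rangle$ denote the mean over a period. Put $\lambda=\sqrt{h/2}$. For small $a>0$, define
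$$\xi(z)=a\lambda\nabla\chi(z/\lambda),\qquad m(z)=\exp\Big(\tfrac{a^2}2\big(|\nabla\chi|^2-\|\nabla^2\chi\|_F^2\big)(z/\lambda)\Big).$$
For $\vartheta\in[-1,1]$, let $u_\vartheta$ be the image of the density $m$ under $z\mapsto z+\vartheta\xi(z)$. Set $v^\pm(z\mp\xi(z))=\pm2\xi(z)/h$. Started from $u_{-1}$, these fields move $\vartheta$ back and forth across $[-1,1]$ at constant speed.

**Lemma C.3.** *With constants depending only on $\chi$,*
$$-\nabla\log u_{\mp1}=v^\pm+O(a^3/\lambda),\tag{13}$$
$$u_\vartheta(\lambda\,\cdot)=1+\vartheta a\chi+a^2Q_{\vartheta^2}+O(a^3)\quad\text{in }C^1,\tag{14}$$
*where $Q_t=-\frac14\Delta\big(1+\frac{1-t}2\Delta\big)(\chi^2)$.*

*Proof.* Work in units of $\lambda$. Expanding the determinant gives, in $C^1$,
$$\log m-\log\det(I\mp a\nabla^2\chi)=\mp a\chi+\tfrac{a^2}2|\nabla\chi|^2+O(a^3).$$
The gradient of the main term is $\mp a(I\mp a\nabla^2\chi)\nabla\chi$. Since $2\xi/h=(a/\lambda)\nabla\chi$ in the original units, the chain rule proves (13).

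The image density is smooth in $(a,\vartheta,x)$. Testing against smooth functions identifies its expansion as
$$m-\vartheta a\operatorname{div}(m\nabla\chi)+\tfrac12\vartheta^2a^2\sum_{i,j}\partial_i\partial_j(\partial_i\chi\,\partial_j\chi)+O(a^3).$$
The sum equals $\chi^2-2|\nabla\chi|^2+\|\nabla^2\chi\|_F^2$. With $B=1+\Delta/2$, we have $B(\chi^2)=|\nabla\chi|^2$ and $B^2(\chi^2)=\|\nabla^2\chi\|_F^2$. The coefficient of $a^2$ is thus $\frac12[B(1-B)+\vartheta^2(1-B)^2](\chi^2)=Q_{\vartheta^2}$. ∎

The dependence on $d$ comes from a wave with small third derivatives. We find it by a random sign argument of Salem–Zygmund type [13].

**Lemma C.4.** *For every $d\ge2$, one can choose $\chi$ so that, with absolute constants,*
$$\langle|\nabla\chi|^2\rangle=\tfrac12,\qquad\langle|\nabla Q_{1/3}|^2\rangle\ge c,\qquad\sup\|\nabla^3\chi\|\le C/\tilde d.$$

*Proof.* For bounded $d$, take $\chi=\cos x_1$, which gives $Q_{1/3}=-\frac16\cos2x_1$. For large $d$, put $n=d^5$. Take independent uniform $\sigma_i\in\{\pm1\}^d$ and $\epsilon_i\in\{\pm1\}$, and set
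$$k_i=\sigma_i/\sqrt d,\qquad\chi(x)=n^{-1/2}\sum_{i\le n}\epsilon_i\cos(k_i\cdot x).$$

By Hoeffding's inequality, $|k_i\cdot k_j|\le1/4$ for all $i\ne j$ with probability at least $1-n^2e^{-d/32}$. On this event the first claim holds. Moreover, any four of the $k_i$ are linearly independent, since their Gram matrix is strictly diagonally dominant. The $n(n-1)$ cosines with frequencies $k_i\pm k_j$, $i<j$, are therefore distinct and have coefficients $\pm1/n$ in $\chi^2$. Their squared frequencies lie in $[3/2,5/2]$. On this interval, the multiplier $\frac14|k|^2(1-|k|^2/3)$ defining $Q_{1/3}$ exceeds $1/10$. Parseval's identity gives the second claim.

For fixed $x$ and a unit vector $z$,
$$d^{3/2}\nabla^3\chi(x)[z,z,z]=n^{-1/2}\sum_i\epsilon_i\sin(k_i\cdot x)(\sigma_i\cdot z)^3.$$
The terms of the sum are independent and centered, with variance at most $15$ and modulus at most $d^{3/2}$. By Bernstein's inequality, the expression exceeds $t\le d$ in modulus with probability at most $2e^{-t^2/31}$. It is $O(d^4)$-Lipschitz in $(x,z)$, and $[0,2\pi\sqrt d]^d\times S^{d-1}$ has a $d^{-4}$-net of size $e^{O(d\log d)}$. A union bound shows that its supremum is $O(\sqrt{d\log d})$ with probability at least $3/4$. Polarization gives the third claim. ∎

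**Proposition C.5.** *Let $q=2$, $d\ge2$ and $h\le h_0(d,\gamma,\Lambda)$. For every $N$, some instance satisfies*
$$I_2(\bar\mu)-\Lambda\bar\varepsilon\ge c\tilde d^4h^5,\qquad\min_kI_2(\mu_{kh})-\Lambda\bar\varepsilon\ge c\tilde d^2h^2.$$
*If $\gamma<1/4$, another instance satisfies $I_2(\bar\mu)-\Lambda\bar\varepsilon\ge c(\tilde dh^2)^{2+2\gamma}$. The constant $c$ is absolute.*

*Proof.* By Lemma C.2, we may work on a torus. Here $O(\cdot)$ and $o(\cdot)$ refer to $h\to0$ with $d$ and $\gamma$ fixed. Take $\chi$ from Lemma C.4 and $a=c_0\tilde dh^{3/2}$. Then $\|\nabla v^\pm\|=O(\sqrt h)$, and
$$\sup\|\nabla^2v^\pm\|\le\frac{2a\sup\|\nabla^3\chi\|}{h\lambda(1-O(a))^3}\le1$$
for a small absolute $c_0$ and small $h$. In both constructions below, the initial KL divergence tends to zero.

(1) **Smooth target.** Take the uniform target. By (13), $\varepsilon_k=O(h^8)$ and $I_2(\mu_{kh})=(\frac12+o(1))a^2/\lambda^2$. The averages of $\vartheta$ and $\vartheta^2$ over a step are $0$ and $1/3$. So (14) gives
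$$I_2(\bar\mu)=a^4\lambda^{-2}\big(\langle|\nabla Q_{1/3}|^2\rangle+o(1)\big).$$
This proves the first two claims.

(2) **Rough target.** Let $\gamma<1/4$. Write $n=hv^+$, $T_\theta=\mathrm{id}+\theta n$ and $D=2a\lambda=\sqrt2c_0\tilde dh^2$. Then $|n|=O(D)$, $\|\nabla n\|=O(a)$ and $\langle|n|^2\rangle=(\frac12+o(1))D^2$.

Partition the torus into equal cubes $K$ with side comparable to $\sqrt a\,\lambda$, and let $n_K$ be the value of $n$ at the center of $K$. Let $0\le\zeta_K\le1$ be a rescaled copy of a fixed smooth cutoff, supported inside $K$ and equal to $1$ on a subcube of half the volume. Define
$$W=c_1\sum_{K:\,|n_K|\ge D/2}|n_K|^{2+\gamma}\zeta_K\sin\phi_K,\qquad\phi_K(x)=\frac{2\pi\,n_K\cdot x}{|n_K|^2}.$$
Thus one step moves a particle through approximately one period of $W$.

Since $D=o(\sqrt a\,\lambda)$, derivatives of the cutoffs contribute only lower-order terms. For $j\le3$, the $j$th derivative of the contribution of $K$ has norm at most $Cc_1|n_K|^{2+\gamma-j}$, with $C$ absolute. The supports are disjoint. Hence $2W$ satisfies the bounds in Assumption 4 for a small absolute $c_1$.

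On $K$ we have $T_\theta^{-1}(x)=x-\theta n_K+O(\sqrt aD)$ and $\nabla T_\theta^{-1}=I+O(a)$. So, uniformly in $\theta$ and over the retained cubes,
$$\nabla(W\circ T_\theta^{-1})=2\pi c_1\zeta_K|n_K|^\gamma n_K\cos(\phi_K-2\pi\theta)+o(D^{1+\gamma}).\tag{15}$$
On the other cubes the left side vanishes for small $h$. Those cubes contribute at most $D^2/4$ to the average of $|n_K|^2$. Taking $\theta=0$ in (15) therefore gives $\langle|\nabla W|^2\rangle\ge cD^{2+2\gamma}$.

Use the target $e^{-W}$, the initial density $u_{-1}e^{-W}$ and the same fields. The intermediate densities are $u_{2\theta-1}e^{-W\circ T_\theta^{-1}}$. By (13), and (15) at $\theta=0,1$, all errors are $o(D^{2+2\gamma})$.

The average of these densities is $1+o(1)$, and its gradient is
$$\int_0^1e^{-W\circ T_\theta^{-1}}\nabla u_{2\theta-1}\,d\theta-\int_0^1(1+o(1))\,\nabla(W\circ T_\theta^{-1})\,d\theta .$$
By (14) and $W=O(h^4)$, the first integral is $O(h^{5/2})$. This is $o(D^{1+\gamma})$ because $\gamma<1/4$. The second is $o(D^{1+\gamma})$ because the cosine in (15) has zero mean in $\theta$. Thus $s_{\bar\mu}=-\nabla W+o(D^{1+\gamma})$, which proves the last claim. ∎

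**Proposition C.6.** *Let $q=2$, $d\ge2$ and $h\le1/2$. For every $N$, there is an instance with an analytic log-concave target and zero errors in which every mixture satisfies $I_2(\nu)\ge ch^5$.*

*Proof.* Take the exact orbit of Lemma A.1 in each of the first two coordinates, and the uniform law in the others. Here $a^2=\kappa^2h^3/2$ and $\lambda^2=h/2$. The solution $y$ and its period depend smoothly on $a^2$, and $y=\sin$ at $a=0$.

Adjust the unit of length $\lambda$ by a factor $1+O(a^2)$ so that the period is $2\pi$. In these units, the displacement and the normalized midpoint density agree, up to $O(a^3)$ in every $C^j$, with those built from $\chi=-\cos x_1-\cos x_2$. Hence (14) applies, with
$$Q_t=(t-\tfrac12)(\cos2x_1+\cos2x_2)+t\cos x_1\cos x_2.$$
Every mixture has density $1+t'a\chi+a^2Q_t+O(a^3)$ in $C^1$, for some $|t'|\le1$ and $t\in[0,1]$. The Fourier modes are orthogonal, and $\max(t,|t-\frac12|)\ge\frac14$. For a small absolute $\kappa$, every mixture therefore has $I_2\ge ca^4/\lambda^2\ge c'h^5$.

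We transfer this orbit to $\mathbb R^d$ without introducing errors. Take the target $e^{-V_\Gamma}$ and the initial law from Lemma C.2, but now use the exact velocities. The dynamics factorizes over coordinates. In one coordinate, with $\phi=\log(\pi/\mu)$ up to a constant and $T_\theta=\mathrm{id}+\theta h\phi'$, the update is
$$\phi_\theta\circ T_\theta=\phi+V-V\circ T_\theta+\log T_\theta'.$$
Give the smooth functions with all derivatives bounded the topology of uniform convergence of every derivative. The update is continuous in $(\phi,V')$ wherever $\sup|h\phi''|<1$, uniformly in $\theta$. As $\Gamma\to\infty$, we have $V'\to0$ in this topology.

For fixed $N$, the exact trajectory therefore converges to the periodic one, uniformly on $[0,Nh]$. The bound $1/2$ in Lemma A.1 ensures Assumption 3 for large $\Gamma$. As in Lemma C.2, $I_2$ converges to its torus value, uniformly over mixtures. ∎

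### C.2 Proof of Main Results

We use the elementary inequality
$$\max\big\{\min(1,K_0/(Nh)),\,(Lh)^j\big\}\ge\min\big\{1,\,(LK_0/N)^{j/(j+1)}\big\},\qquad L,j>0.\tag{16}$$

*Proof of Theorem 4.* The upper bound in (a) was proved in Appendix B, and the lower bound is in Proposition C.5. Part (b) follows from Lemma C.1, Proposition C.6 and (16). ∎

*Proof of Theorem 3.*

(1) **Case** $q=2$. For the upper bounds, optimize $h$ in Theorem 2. If $\gamma\ge1/4$, then $(dh^2)^{2+2\gamma}\le d^4h^5$. If $\gamma<1/4$, the reverse holds for small $h$.

For the lower bounds, first let $h\le h_0$. Combine Lemma C.1 and Proposition C.5 using (16), with $(L,j)=(\tilde d^{4/5},5)$ or $(\tilde d^{1/2},4+4\gamma)$. For $h>h_0$, Proposition C.6 gives the bound $ch_0^5$, which suffices for large $N$.

(2) **Case** $q<2$. The upper bound follows from Proposition B.6. By Lemma C.1 and (16), it remains to find, for each $h\le1/2$, an instance with $I_q(\bar\mu)-\Lambda\bar\varepsilon\ge c(q,\Lambda)h^q$.

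Use the orbit of Lemma A.1 in the first coordinate and the uniform law in the others. Its spatial period $\Pi$ is bounded in terms of $q$. Choose an integer $j\ge3$ such that $\Omega=2\pi/(j\Pi)\in[c_q,1]$. On the circle of length $j\Pi$, keep the densities and the fields, and change the potential to
$$W=\frac b\Omega\cos\Omega x_1,\qquad b=\eta\kappa h.$$
For small $\eta$, the hypotheses of Lemma C.2 hold.

Every mixture $\nu$ has a $\Pi$-periodic density, so $\mathbb E_\nu\cos\Omega x_1=\mathbb E_\nu\cos2\Omega x_1=0$. Stein's identity gives $\mathbb E_\nu[(s_\nu)_1\sin\Omega x_1]=b/2$, and hence $I_q(\nu)\ge(b/2)^q$.

The scores have changed by at most $b$. For $\sigma(t)=|t|^{q-2}t$ and $|t'-t|\le b$,
$$|\sigma(t')-\sigma(t)|\le C_qb^{q-1}\min(1,b/|t|)^{2-q}.$$
The original scores have modulus $\kappa h|y|^{p-1}$, so
$$\varepsilon_k\le C_qb^q\,\big\langle\min(1,\eta/|y|^{p-1})^{(2-q)p}\big\rangle.$$
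By Lemma A.1, the last mean tends to zero as $\eta\to0$, uniformly in $h$. Choose $\eta=\eta(q,\Lambda)$ so that $\Lambda\varepsilon_k\le\frac12(b/2)^q$, and apply Lemma C.2.

(3) **Case** $q>2$. We use the instability of explicit schemes with superlinear drift on rare events, as in [10]. Take $\pi=\mathcal N(0,\operatorname{diag}(1,\Gamma^2,1,\dots,1))$. Fix a large $m_0$ with $hm_0^{q-2}\ge2$, and put
$$m_{k+1}=m_k-h|m_k|^{q-2}m_k.$$
These numbers alternate in sign, and $|m_k|\ge m_0$.

Choose a smooth compactly supported $\zeta:\mathbb R\to[0,1]$ such that $\{\zeta=1\}$ has standard Gaussian measure $m_0^{-2}$ and $\{0<\zeta<1\}$ has measure at most $\eta\le m_0^{-2}$. Obtain $\mu_0$ from $\pi$ by adding $m_0\zeta(x_2/\Gamma)$ to $x_1$. Its KL divergence is $\frac12m_0^2\,\mathbb E\zeta^2\le1$. Use the fields
$$v_k=-|m_k|^{q-2}m_k\,\zeta(x_2/\Gamma)\,e_1.$$
At step $k$, the conditional law of $x_1$ is $\mathcal N(m_k\zeta,1)$.

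The first component of $v_k$ is exact wherever $\zeta\in\{0,1\}$. The second component of the score is $-m_k\zeta'\,(x_1-m_k\zeta)/\Gamma$, and the remaining components vanish. Choosing first $\eta$ small and then $\Gamma$ large ensures Assumption 3 and makes all $N$ errors arbitrarily small.

On $\{\zeta=1\}$, the conditional mean moves linearly from $m_k$ to $m_{k+1}$, and its modulus has time average at least $m_0/2$. Under $\bar\mu$, conditionally on such an $x_2$, Stein's identity gives
$$\mathbb E[-(s_{\bar\mu})_1\tanh x_1]=\mathbb E[x_1\tanh x_1-\tanh'x_1]\ge\mathbb E|x_1|-2\ge m_0/2-2.$$
Therefore $I_q(\bar\mu)\ge m_0^{-2}(m_0/2-2)^q$, which tends to infinity with $m_0$. ∎

## D Limitations and Future Work

**Scope of the lower bounds.** As in [3], we study the population dynamics with a constant step size. The hard instances depend on $h$ and $N$ and have no uniform isoperimetric constant. The results are not oracle lower bounds for other samplers.

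**Exact velocities.** The barrier $N^{-5/6}$ holds with zero estimation error. The dimension dependence and parts (ii)–(iv) of Theorem 3 use nonzero errors that are small compared with the resulting divergence. This suffices to rule out better guarantees of the form in [3], but we have not determined those rates when every $\varepsilon_k$ is exactly zero.

**Remaining gaps.** For $q=2$, the bounds differ by a power of $\log d$, and sharpness in $d$ is proved only for $N$ large in terms of $d$. For $q>2$, a uniform bound on $|v_k|$ would exclude our example. We leave the exact constant-step rate under that additional assumption open.
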